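# A SHARP QUALIFICATION CRITERION FOR A STATE-CONSTRAINED SEMILINEAR PARABOLIC PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed control of $y_t+Ay+f(y)=u$ from a zero initial state, with $f$ monotone, constant control bounds $a<0<b$ and continuous state bounds $\varphi<0<\psi$. Bergounioux and Tröltzsch obtained Lagrange multipliers when $f(\bar y)-f'(\bar y)\bar y$ is an admissible control. We show that a linear function of $\bar y$ may be added in this test, and that no further improvement is valid for all elliptic operators and all state bounds of a given size. When the improved test fails, we construct a problem with smooth coefficients, bounds and target whose feasible set is disconnected and whose optimal pairs have no integrable multiplier. For $f(y)=|y|^{p-1}y$ and $a=-b$, multipliers exist for all operators, horizons and state bounds exactly when $p\le p_*\approx4.27$.

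## 1. INTRODUCTION

Optimality conditions for state-constrained problems usually rest on a linearized Slater condition; see [3, Theorem 5.1] for a recent statement with two-sided constraints. This condition involves the unknown optimal state. If the equation is linear, it is enough that zero be strictly feasible. We ask for which monotone nonlinearities this remains true.

Bergounioux and Tröltzsch [1, Lemma 5.1] gave a sufficient condition which does not depend on the elliptic operator or on the shape of the state bounds: the function $g(s)=f(s)-sf'(s)$ should map the values of the optimal state into the control interval. From it they obtained a multiplier and a generalized bang-bang principle. For $f(y)=\lambda y^3$, $|u|\le b$ and $|y|\le\beta$, their test leads to the restriction $2\lambda\beta^3\le b$ [1, Remark 5.1]. Later, Christof and Vexler [4] dispensed with Slater points by assuming instead that the state bound is compatible with the differential operator. We know of no earlier result showing which restriction on $f$ is necessary when nothing is assumed about the shape of the bounds.

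The exact condition turns out to be that, for some real $\kappa$, the function $g(s)+\kappa s$ maps all attainable state values into the control interval. Sufficiency follows by inserting an exponential weight in the argument of [1]. Our main contribution is the converse. If no such $\kappa$ exists, we find a smooth conductivity, smooth state bounds and a smooth target for which no global solution has a multiplier, although zero satisfies all the constraints strictly.

The criterion gives explicit thresholds for the existence of multipliers over all operators, horizons and state bounds. For the cubic nonlinearity, the condition is $1/2\le b/|a|\le2$. For symmetric control bounds, the odd powers $|y|^{p-1}y$ have a critical exponent $p_*\approx4.27$, so the cubic passes and the quintic does not. The counterexamples use conductivities of high contrast. We also give one for the Laplacian in dimensions two and three, with a specially chosen $f$.

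Section 2 states the result and Section 3 proves sufficiency. Section 4 shows that a gap in the feasible set destroys the multipliers, and Section 5 produces such a gap. The thresholds and the Laplacian are treated in Section 6.

## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Given $z_d\in L^2(Q)$ and $\alpha\ge0$, we minimize

$$(P)\qquad J(y,u)=\frac12\int_Q(y-z_d)^2+\frac\alpha2\int_Qu^2$$

subject to

$$y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=0, \tag{2.1}$$

$$u\in U_{ad}=\{u\in L^\infty(Q)\mid a\le u\le b\},\qquad y\in K=\{y\in\mathcal C(\bar Q)\mid\varphi\le y\le\psi\}.$$

The numbers $a<0<b$ are constant, and $f\in\mathcal C^1(\mathbb R)$ is nondecreasing with $f(0)=0$. The operators are those of [1]:

$$Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y,\qquad a_{ij}\in\mathcal C^2(\bar\Omega)\text{ uniformly elliptic},\quad 0\le a_0\in L^\infty(\Omega). \tag{2.2}$$

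We fix $\beta\in(0,+\infty]$ and allow all state bounds such that

$$\varphi,\psi\in\mathcal C(\bar Q),\qquad-\beta\le\varphi<0<\psi\le\beta\quad\text{on }\bar Q. \tag{2.3}$$

We use the classical parabolic estimates of [6]. Let $\mathcal Y$ be the set of solutions of (2.1) with $u\in U_{ad}$. For a constant $e$, let $m_e$ solve $m_e'+f(m_e)=e$, $m_e(0)=0$. By comparison, each $y\in\mathcal Y$ lies between $m_a$ and $m_b$. Hence $a\le f(y)\le b$, and the growth of $f$ plays no role. Feasible states take their values in

$$I=[-\beta,\beta]\cap[m_a(T),m_b(T)].$$

By the De Giorgi–Nash estimates, $\mathcal Y$ is equicontinuous and compact in $\mathcal C(\bar Q)$. Since $(0,0)$ is feasible, $(P)$ has a solution. "Optimal" always means globally optimal.

For a feasible pair $(\bar y,\bar u)$, put $L=\partial_t+A+f'(\bar y)$. Its inverse $S$, with zero initial and boundary data, maps $L^r(Q)$ continuously into $\mathcal C(\bar Q)$ for $r>(n+2)/2$.

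**Definition 2.1:** A feasible pair is *regular* if $\varphi<\bar y+S(u-\bar u)<\psi$ on $\bar Q$ for some $u\in U_{ad}$. A *multiplier* for the pair is a function $\bar q\in L^1(Q)$ such that

$$\int_Q(\bar y-z_d)w+\alpha\int_Q\bar u(u-\bar u)+\int_Q\bar q\,\big(Lw-(u-\bar u)\big)\ge0 \tag{2.4}$$

for all $u\in U_{ad}$ and all $w\in S(L^\infty(Q))$ with $\bar y+w\in K$.

Regularity implies the Zowe–Kurcyusz condition [1, (3.1)], by the continuity of $S$. Inequality (2.4) is the optimality system of [1, Theorem 5.1], with less integrability required of $\bar q$.

Our criterion is

$$(H)\qquad\exists\kappa\in\mathbb R\quad\forall s\in I\qquad a\le g(s)+\kappa s\le b,\qquad\text{where }g(s)=f(s)-sf'(s).$$

The test of [1] corresponds to $\kappa=0$.

**Theorem 2.1:** *Fix $\Omega,T,f,a,b,\beta$ and $\alpha$ as above.*

*(i) Assume $(H)$. For every operator (2.2) and all bounds (2.3), the set $\mathcal Y\cap K$ is connected and every feasible pair is regular. For every $z_d$, each optimal pair has a multiplier which belongs to $L^{s}(Q)$ for all $1\le s<(n+2)/n$.*

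*(ii) Assume that $(H)$ fails. There exist $A=-\operatorname{div}(\sigma\nabla\cdot)$ with $0<\sigma\in\mathcal C^\infty(\bar\Omega)$, bounds $\varphi,\psi\in\mathcal C^\infty(\bar Q)$ satisfying (2.3), and $z_d\in\mathcal C^\infty(\bar Q)$, such that $\mathcal Y\cap K$ is disconnected in $\mathcal C(\bar Q)$ and no optimal pair has a multiplier.*

## 3. OPTIMALITY CONDITIONS

*Proof of Theorem 2.1 (i).-* Let $(\bar y,\bar u)$ be feasible. Put $\gamma(t)=\gamma_0e^{-\kappa t}$, with $\gamma_0>0$ so small that $\gamma\le1$ on $[0,T]$. Then

$$L(\gamma\bar y)=\gamma\,\big(\bar u-g(\bar y)-\kappa\bar y\big).$$

By $(H)$, the control $u=(1-\gamma)\bar u+\gamma(g(\bar y)+\kappa\bar y)$ is admissible. It gives $\bar y+S(u-\bar u)=(1-\gamma)\bar y$, which lies strictly between $\varphi$ and $\psi$. So the pair is regular.

Suppose that it is also optimal. The control-to-state map is $\mathcal C^1$ from $L^\infty(Q)$ to $\mathcal C(\bar Q)$, with derivative $S$ at $\bar u$. The multiplier rule under the linearized Slater condition [2, Theorem 5.2] provides a measure $\mu$ on $\bar Q$ such that

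$$\langle\mu,y-\bar y\rangle\le0\quad\forall y\in K,\qquad\int_Q(\alpha\bar u-\bar q)(u-\bar u)\ge0\quad\forall u\in U_{ad},$$

where $\bar q=S^*(z_d-\bar y-\mu)$. This function belongs to $L^{r'}(Q)$ for every $r>(n+2)/2$. The left side of (2.4) equals $-\langle\mu,w\rangle+\int_Q(\alpha\bar u-\bar q)(u-\bar u)$. Thus (2.4) holds, even for $w\in S(L^r(Q))$.

To prove connectedness, take any feasible pair and set, for $s\ge0$,

$$y_s=e^{-s\gamma(t)}\bar y\in K,\qquad u_s=\partial_ty_s+Ay_s+f(y_s).$$

At almost every point of $Q$ we have $u_0=\bar u$ and $\partial_su_s=\gamma\,(g(y_s)+\kappa y_s-u_s)$. By $(H)$, this differential equation leaves $[a,b]$ invariant. Hence the states $y_s$ are feasible and join $\bar y$ to $0$. ■

**Remark 3.1:** The proof of [1, Theorem 5.2] uses the qualification condition only through the multiplier. So, if $(H)$ holds and $\alpha=0$, then $\bar y=z_d$ or $\bar u\in\{a,b\}$ almost everywhere on $\{\varphi<\bar y<\psi\}$.

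## 4. LOSS OF THE MULTIPLIERS

We write $y\preceq\hat y$ if $\min(\hat y,0)\le y\le\max(\hat y,0)$ everywhere.

**Definition 4.1:** A state $\hat y\in\mathcal Y$ *has a gap* if there are a point $P=(x_0,T)$ with $x_0\in\Omega$, and a number $c$ with $\hat y(P)<c<0$, such that no $y\in\mathcal Y$ satisfies both $y\preceq\hat y$ and $y(P)=c$.

**Lemma 4.1:** *Let $A=-\operatorname{div}(\sigma\nabla\cdot)$ with $0<\sigma\in\mathcal C^\infty(\bar\Omega)$. If some $\hat y\in\mathcal Y$ with $\|\hat y\|_\infty<\beta$ has a gap, then the conclusion of Theorem 2.1 (ii) holds for this operator.*

*Proof.-* We separate a part of the feasible set from $0$, and then raise the lower bound until this part is about to disappear.

*Step 1: smooth bounds.* Put $\varphi_0=\min(\hat y,0)$ and $\psi_0=\max(\hat y,0)$. By compactness of $\mathcal Y$, there is $\delta>0$ such that $\|\hat y\|_\infty+6\delta\le\beta$ and

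$$y\in\mathcal Y,\quad\varphi_0-6\delta\le y\le\psi_0+6\delta\quad\Longrightarrow\quad|y(P)-c|>2\delta. \tag{4.1}$$

Choose $\tau\in(0,T/2)$ and a ball $B\Subset\Omega$ centered at $x_0$ such that each $y\in\mathcal Y$ oscillates by at most $\delta$ on $\bar B\times[T-2\tau,T]$ and on every segment $\{x\}\times[T-2\tau,T]$. The same is then true of $\varphi_0$ and $\psi_0$.

Choose smooth $\varphi_1,\psi$ such that $\varphi_0-\varphi_1$ and $\psi-\psi_0$ take values in $(0,6\delta)$, are less than $\delta$ at $t=T-2\tau$, and exceed $4\delta$ for $t\ge T-\tau$. If $y\in\mathcal Y$ satisfies $\varphi_1\le y\le\psi$ at time $T-2\tau$, it follows that

$$\varphi_1+\delta\le y\le\psi-\delta\qquad\text{for }t\ge T-\tau. \tag{4.2}$$

The set

$$\mathcal F=\{y\in\mathcal Y\mid\varphi_1\le y\le\psi,\ y(P)\le c\}$$

is compact and contains $\hat y$. By (4.1), its elements satisfy $y(P)<c-2\delta$.

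*Step 2: the critical lower bound.* Fix a nonzero $\zeta\ge0$ in $\mathcal C_c^\infty(\frac12B)$. Let $\ell>0$ be the largest number such that

$$y(\cdot,T)\ge\varphi_1(\cdot,T)+\ell\zeta \tag{4.3}$$

for some $y\in\mathcal F$, and let $y^*$ be such a state.

We claim that every $y\in\mathcal F$ satisfying (4.3) has control $b$ for $t>T-\tau$. Otherwise, replace its control by $b$ there and call the new state $\tilde y$. It satisfies (4.2), and $\tilde y(P)\le y(P)+2\delta<c$, so $\tilde y\in\mathcal F$. The strong maximum principle gives $\tilde y(\cdot,T)>y(\cdot,T)$ in $\Omega$, against the maximality of $\ell$.

By this claim and the interior Schauder estimates, $y^*_t$ is bounded on $\bar B\times[T-\tau/2,T]$. By (4.2), $\log(y^*-\varphi_1)$ is therefore Lipschitz in $t$ on this set, with some constant $k$. Let $\eta(t)$ be smooth and nondecreasing, equal to $0$ for $t\le T-\tau/2$ and to $1$ near $T$. Define

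$$\varphi=\varphi_1+\ell\,\zeta(x)\,\eta(t)\,e^{-k(T-t)}.$$

Then $\varphi_1\le\varphi\le y^*$. Since $y^*<0$ on $B\times[T-\tau,T]$, the bounds $\varphi,\psi$ satisfy (2.3). Both $0$ and $y^*$ are feasible for them, and no feasible state has $y(P)=c$. So $\mathcal Y\cap K$ is disconnected.

*Step 3: the target.* Take $\chi\ge0$ in $\mathcal C^\infty(\bar Q)$ with integral $1$, supported in $B\times[T-\tau,T]$ and positive on $D=\frac34\bar B\times[T-\tau/2,T]$. Set $z_d=-N\chi$. Uniformly over feasible pairs,

$$J(y,u)=\frac{N^2}2\int_Q\chi^2+N\int_Q\chi y+O(1).$$

Feasible states outside $\mathcal F$ have $\int_Q\chi y>c+\delta$, whereas $\int_Q\chi y^*<c-\delta$. For $N$ large, every optimal state $\bar y$ thus belongs to $\mathcal F$, and it satisfies (4.3) because $\bar y\ge\varphi$. Increasing $N$ if necessary, we obtain

$$\bar u=b\ \text{ for }t>T-\tau,\qquad\bar y-z_d\ge1\ \text{ on }D.$$

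*Step 4: there is no multiplier.* Suppose that $\bar q$ is one. Taking $w=0$ in (2.4) gives $\bar q\ge\alpha b\ge0$ for $t>T-\tau$. Fix a nonzero $\xi\in\mathcal C_c^\infty(\frac34B\setminus\frac12\bar B)$ and put $w_j=\xi^4\eta\,e^{-j(T-t)}$. By (4.2), $\bar y-\varepsilon w_j\in K$ for small $\varepsilon>0$. So (2.4) with $u=\bar u$ gives

$$\int_Qw_j\le-\int_Q\bar q\,Lw_j .$$

For large $j$ the left side is at least $c_1/j$, with $c_1>0$. On the other hand, $Lw_j$ vanishes outside $D$ and

$$Lw_j\ge\eta\,e^{-j(T-t)}(j\xi^4-C\xi^2)\ge-\frac{C^2}{4j}e^{-j(T-t)}.$$

Hence $4c_1\le C^2\int_Q|\bar q|e^{-j(T-t)}$. The right side tends to $0$ as $j\to\infty$, a contradiction. ■

**Lemma 4.2:** *Let $\sigma$ be measurable and bounded between two positive constants. Suppose that, for $A=-\operatorname{div}(\sigma\nabla\cdot)$, some $\hat y\in\mathcal Y$ with $\|\hat y\|_\infty<\beta$ has a gap. Then the same is true for some smooth positive conductivity.*

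*Proof.-* Take smooth $\sigma_k\to\sigma$ almost everywhere, with the same bounds. Let $y_k$ be states for $\sigma_k$ whose controls lie in $U_{ad}$ and converge weakly. They are equicontinuous on $\bar Q$ and bounded in $L^2(0,T;H^1_0(\Omega))$. Passing to the limit in the weak formulation shows that they converge uniformly to the state for $\sigma$ and the limit control.

In particular, the states $\hat y_k$ with the same control as $\hat y$ tend to $\hat y$. If there were $y_k\preceq\hat y_k$ with $y_k(P)=c$ for infinitely many $k$, a limit of these would contradict the gap of $\hat y$. ■

## 5. NECESSITY OF THE CRITERION

Throughout this section we assume that $(H)$ fails. We place well-conducting cubes in a poor conductor, so that each cube follows its own ordinary differential equation. Reductions of this kind are classical in the dynamics of parabolic equations; see Fusco [5]. Here the reference state changes sign between neighbouring cubes. Any $y\preceq\hat y$ must vanish where $\hat y$ does, which forces its values in all the cubes to be reduced by the same factor. We then show that two of the cubes impose incompatible conditions on this factor.

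### 5.1. Two incompatible levels

For $s\in\operatorname{int}I\setminus\{0\}$, the set $\Lambda_s=\{\kappa\mid a\le g(s)+\kappa s\le b\}$ is a compact interval. If these intervals met pairwise, they would have a common point, and $(H)$ would follow by continuity. Hence there are $s_1,s_2\in\operatorname{int}I\setminus\{0\}$ with

$$\max\Lambda_{s_1}=\frac{e_1-g(s_1)}{s_1}<\frac{e_2-g(s_2)}{s_2}=\min\Lambda_{s_2}. \tag{5.1}$$

Here $e_1,e_2\in\{a,b\}$ are determined by

$$\frac{v-e_1}{s_1}\le0\le\frac{v-e_2}{s_2}\qquad\forall v\in[a,b]. \tag{5.2}$$

If $s_1s_2<0$, we use the row of indices $(1,2)$. Otherwise we choose $s_3\in\operatorname{int}I$ of the opposite sign, put $e_3=0$, and use the row $(1,3,2)$. In both cases neighbouring levels have opposite signs.

For small $\tau>0$, solve $\hat m_i'+f(\hat m_i)=e_i$ backward on $[T-\tau,T]$ from $\hat m_i(T)=s_i$. The solution keeps the sign of $s_i$, and $m_a(T-\tau)<\hat m_i(T-\tau)<m_b(T-\tau)$. By the intermediate value theorem, $\hat m_i(T-\tau)$ is reached from $0$ by a constant control in $(a,b)$. This extends $\hat m_i$ to $[0,T]$, with $\hat m_i(0)=0$ and a piecewise constant control $\hat v_i(t)\in[a,b]$.

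For $\theta<1$ put

$$R_i(\theta,s)=\frac1s\Big(e_i-\frac{f(\theta s)-\theta f(s)}{1-\theta}\Big).$$

Since $f$ is $\mathcal C^1$, this tends to $(e_i-g(s_i))/s_i$ as $(\theta,s)\to(1,s_i)$. By (5.1), we can fix $\theta_0\in(0,1)$ such that

$$R_1(\theta_0,s_1)<R_2(\theta_0,s_2). \tag{5.3}$$

We also fix $\tau$ so small that

$$\max_i|s_i|+2(b-a)\tau<\beta. \tag{5.4}$$

**Lemma 5.1:** *There is no Lipschitz function $\theta$ on $[T-\tau,T]$, with $\theta(T)=\theta_0$, such that $m_i=\theta\hat m_i$ satisfies $m_i'+f(m_i)\in[a,b]$ almost everywhere for both $i=1$ and $i=2$.*

*Proof.-* With $v_i=m_i'+f(m_i)$, a direct computation gives

$$\frac{v_i-e_i}{\hat m_i}=\theta'-(1-\theta)R_i(\theta,\hat m_i)$$

wherever $\theta<1$. By (5.2), for almost every $t$ near $T$,

$$R_2(\theta,\hat m_2)\le\frac{\theta'}{1-\theta}\le R_1(\theta,\hat m_1).$$

Letting $t\to T$ contradicts (5.3). ■

### 5.2. The conductivity

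Inside a fixed compact subset of $\Omega$, place congruent cubes $\omega_i$ of fixed size, in the order of the row of indices. They are translates of one another in the first coordinate direction, and neighbouring cubes are separated by a slit of width $\varepsilon^2$. Set

$$\sigma_\varepsilon=\varepsilon^{-2n}\ \text{ in the cubes},\qquad\sigma_\varepsilon=\varepsilon^3\ \text{ elsewhere}.$$

Let $x^i$ be the center of $\omega_i$. If $\omega_j$ follows $\omega_i$, let $x^{ij}(\xi)$, $0\le\xi\le1$, be the point of $[x^i,x^j]$ which lies in the slit at distance $\xi\varepsilon^2$ from $\omega_i$. We do not indicate the dependence of these points on $\varepsilon$.

**Lemma 5.2:** *Let $\varepsilon\to0$ along a sequence, and let $y_\varepsilon$ be the state for $\sigma_\varepsilon$ and $u_\varepsilon\in U_{ad}$. Suppose that the mean of $u_\varepsilon$ over $\omega_i$ converges weakly in $L^2(0,T)$ to $v_i$. Let $m_i'+f(m_i)=v_i$, $m_i(0)=0$. Then, for all $t\in(0,T]$ and $\xi\in(0,1)$,*

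$$y_\varepsilon(x^i,t)\to m_i(t),\qquad y_\varepsilon(x^{ij}(\xi),t)\to(1-\xi)m_i(t)+\xi m_j(t).$$

*Proof.-* Both $y_\varepsilon$ and $u_\varepsilon-f(y_\varepsilon)$ are uniformly bounded. The energy estimate obtained by testing with $\partial_ty_\varepsilon$ reads

$$\int_Q|\partial_ty_\varepsilon|^2+\sup_t\int_\Omega\sigma_\varepsilon|\nabla y_\varepsilon|^2\le C.$$

So the means $m_i^\varepsilon(t)$ of $y_\varepsilon$ over $\omega_i$ are bounded in $H^1(0,T)$, and Poincaré's inequality gives

$$\sup_t\|y_\varepsilon(t)-m_i^\varepsilon(t)\|_{H^1(\omega_i)}\le C\varepsilon^n. \tag{5.5}$$

Test the equation with $\chi_\varepsilon=(1-\varepsilon^{-2}\operatorname{dist}(\cdot,\omega_i))^+$. Its gradient is carried by a set of measure $O(\varepsilon^2)$ outside the cubes. Hence $\int\sigma_\varepsilon|\nabla\chi_\varepsilon|^2\le C\varepsilon$, and the diffusion term is $O(\varepsilon^{1/2})$. Together with (5.5), this shows that every uniform limit of $m_i^\varepsilon$ solves the equation of $m_i$. Therefore $m_i^\varepsilon\to m_i$ uniformly.

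Fix $t$. On a fixed cube and for $-1\le s\le0$, the function $y_\varepsilon(x^i+X,t+\varepsilon^{2n}s)-m_i(t)$ solves the heat equation with right side $O(\varepsilon^{2n})$. By (5.5) it tends to $0$ in $L^2$. The interior supremum estimate gives the first limit.

For the second limit, consider

$$E_\varepsilon(X,s)=y_\varepsilon\big(x^{ij}(0)+\varepsilon^2X,\,t+\varepsilon s\big)-(1-X_1)m_i(t)-X_1m_j(t).$$

These functions are uniformly bounded. They solve the heat equation with right side $O(\varepsilon)$ on sets exhausting $\Pi\times(-\infty,0]$, where $\Pi=\{0<X_1<1\}$. Every subsequence thus has a further subsequence converging locally uniformly on $\Pi\times(-\infty,0]$ to a bounded function $E$.

By (5.5) and the trace inequality, the rescaled trace of $y_\varepsilon-m_i^\varepsilon$ on $\{X_1=0\}$ has $L^2$-norm at most $C\varepsilon^{-(n-1)}\varepsilon^n=C\varepsilon$ at each time. The same holds on $\{X_1=1\}$ with $m_j^\varepsilon$. So the traces of $E_\varepsilon$ tend to $0$ in $L^2_{loc}$. Green's formula now gives

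$$\int E\,(\partial_s\phi+\Delta\phi)=0$$

for all $\phi\in\mathcal C_c^\infty(\bar\Pi\times(-\infty,0))$ vanishing on $\partial\Pi$. Repeated odd reflection therefore extends $E$ to a bounded caloric function on $\mathbb R^n\times(-\infty,0)$. By Liouville's theorem it is constant, and since it is odd it vanishes. ■

*Proof of Theorem 2.1 (ii).-* Let $\hat y_\varepsilon$ be the state for $\sigma_\varepsilon$ whose control is $\hat v_i(t)$ in $\omega_i$ and $0$ elsewhere.

On $[0,T-\tau]$, the functions $\hat m_i$ with the largest and the smallest constant control are a nonnegative supersolution and a nonpositive subsolution. They are monotone there, and $|\hat m_i'|\le b-a$ throughout. So $|\hat y_\varepsilon|\le\max|s_i|+(b-a)\tau$ up to time $T-\tau$. A second comparison on $[T-\tau,T]$ and (5.4) give $\|\hat y_\varepsilon\|_\infty<\beta$.

Choose $k$ with $s_k<0$, and put $P=(x^k,T)$, $c=\theta_0s_k$. By Lemma 5.2, $\hat y_\varepsilon(P)\to s_k<c$. We claim that $\hat y_\varepsilon$ has a gap for small $\varepsilon$.

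If not, along a sequence $\varepsilon\to0$ there are states $y_\varepsilon\preceq\hat y_\varepsilon$ with admissible controls and $y_\varepsilon(P)=c$. After extracting a subsequence, Lemma 5.2 gives Lipschitz limits $m_i$ with $m_i'+f(m_i)\in[a,b]$ and $m_k(T)=c$.

Let $t\in[T-\tau,T]$ and let $i,j$ be neighbours. Since $\hat m_i(t)$ and $\hat m_j(t)$ have opposite signs, $(1-\xi)\hat m_i(t)+\xi\hat m_j(t)=0$ for some $\xi\in(0,1)$. From $|y_\varepsilon|\le|\hat y_\varepsilon|$ and Lemma 5.2 we get $(1-\xi)m_i(t)+\xi m_j(t)=0$. Hence the ratio $\theta=m_i/\hat m_i$ does not depend on $i$. It is Lipschitz and $\theta(T)=\theta_0$, which contradicts Lemma 5.1.

The claim is proved, and Lemmas 4.2 and 4.1 finish the proof. ■

## 6. EXAMPLES AND APPLICATIONS

### 6.1. Exact thresholds

Call $(f,a,b,\beta)$ *universally qualified* if optimal pairs have multipliers for every $T$, every operator (2.2), all bounds (2.3) and every target. By Theorem 2.1, this means that $(H)$ holds for every $T$, whatever $\Omega$ and $\alpha$ are. The sets of suitable $\kappa$ are compact and decrease with $T$. So it is equivalent that a single $\kappa$ work on

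$$I_\infty=\{s\in\mathbb R\mid|s|\le\beta,\ a<f(s)<b\},$$

or on its closure. Cases (a) and (c) below are the two nonlinearities of [1, Remark 5.1].

**Theorem 6.1:** *Let $\lambda>0$. In each of the following cases, the stated condition is necessary and sufficient for universal qualification.*

*(a) For $f(s)=\lambda s^3$:*

$$\min\{\lambda\beta^3,\max(|a|,b)\}\le2\min(|a|,b).$$

*(b) For $f(s)=\lambda|s|^{p-1}s$ with $p\ge1$, $a=-b$ and $\beta=\infty$: $\ p\le p_*$. Here $p_*\in(4.27,4.28)$ is the only root greater than $2$ of*

$$\Big(1-\frac2p\Big)(p-1)^{1-2/p}=1. \tag{6.1}$$

*(c) For $f(s)=e^{\lambda s}-1$ with $a=-b$ and $\beta=\infty$: $\ (1+b)\log(1+b)\le2b$.*

*Proof.-* (a) By symmetry we may assume $|a|\le b$. Put $r=\min\{\beta,(b/\lambda)^{1/3}\}$, so that the condition reads $\lambda r^3\le2|a|$. We have $g(s)=-2\lambda s^3$ and $I_\infty\subset[-r,r]$. For $\kappa=\frac32\lambda r^2$ and $|s|\le r$,

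$$|g(s)+\kappa s|=\tfrac12\lambda r^3\,\big|4(s/r)^3-3s/r\big|\le\tfrac12\lambda r^3.$$

This proves sufficiency. Suppose now that $\lambda r^3>2|a|$, and let $\rho=(|a|/(4\lambda))^{1/3}<r/2$. The inequality $g(s)+\kappa s\ge a$ at $s=r$ forces $\kappa>\frac32\lambda r^2$. At $s=-\rho\in I_\infty$ it forces $\kappa\le6\lambda\rho^2<\frac32\lambda r^2$.

(b) After scaling, we need $\kappa$ such that

$$(p-1)s^{p-1}-\frac1s\le\kappa\le(p-1)s^{p-1}+\frac1s\qquad(0<s\le1).$$

For $p\le2$ we take $\kappa=0$. For $p>2$, the maximum of the left side is $p-2$. The minimum of the right side is $p(p-1)^{2/p-1}$, attained where $s^p=(p-1)^{-2}$. So $\kappa$ exists exactly when the left side of (6.1) is at most $1$. That expression increases from $0$ to $\infty$ on $(2,\infty)$.

(c) Scaling $s$, we may take $\lambda=1$. Then $g(s)=(1-s)e^s-1\le0$. For negative $s\in I_\infty$ we have $g(s)\ge f(s)>-b$. For $s\ge0$ the function $g$ decreases, and $g(\log(1+b))=b-(1+b)\log(1+b)$. Thus $\kappa=0$ works exactly under the stated condition. If the condition fails, then $b>1$ and $I_\infty\supset(-\infty,0]$. As $g$ is bounded on this half-line, no $\kappa\ne0$ can work. ■

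**Remark 6.1:** In case (a), the test of [1] on $[-\beta,\beta]$ requires $2\lambda\beta^3\le\min(|a|,b)$. If $1/2\le b/|a|\le2$, this restriction can be dropped altogether. For every other ratio, the permitted value of $\lambda\beta^3$ can be multiplied by exactly four.

### 6.2. The heat operator

Multipliers can also be lost without any contrast in the coefficients.

**Theorem 6.2:** *Let $n\in\{2,3\}$, let $\Omega,T,a,b,\beta,\alpha$ be as in Section 2, and let $0<\nu<b$. There is a nondecreasing, globally Lipschitz $f\in\mathcal C^\infty(\mathbb R)$, with $f(0)=0$ and $0\le f\le\nu$, for which the conclusion of Theorem 2.1 (ii) holds with $A=-\Delta$.*

*Proof.-* We construct a gap on $\mathbb R^n\times(-\infty,0]$ and then rescale. Write $x=(x',x'')$ with $x'\in\mathbb R^2$; the variable $x''$ is absent if $n=2$. Let $Y(x')=1+x_1x_2$. The nonlinearity will be steep at the saddle value of $Y$.

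*Step 1: a weight.* On the hyperbola $\{Y=0\}$, the function $\log|x'|$ is not the restriction of a polynomial, because it grows logarithmically along $(s,-1/s)$. By linear algebra, there is a finite sum $\mu=\sum\mu_j\delta_{z_j}$, with $Y(z_j)=0$, which annihilates the polynomials of degree at most $5$ and whose potential

$$q(x')=-\frac1{2\pi}\sum_j\mu_j\log|x'-z_j|$$

satisfies $q(0)<0$. We have $-\Delta q=\mu$, and $q=O(|x'|^{-6})$, $\nabla q=O(|x'|^{-7})$ at infinity. Every polynomial of degree at most $2$ is the Laplacian of one of degree at most $4$, so it is orthogonal to $q$ by Green's formula. Since $|x'|^3q$ is integrable, Taylor expansion of the heat kernel gives

$$\|e^{s\Delta}q\|_{L^1(\mathbb R^2)}\le C(1+s)^{-3/2}.$$

Let $y$ have compact support in $\mathbb R^n\times(-\infty,0]$, with $|y_t-\Delta y|\le b-a$. Put $G(x'',t)=\int qy\,dx'$. Duhamel's formula and the last estimate bound $G$ by a constant $C_0$ independent of $y$. Thus

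$$|G|\le C_0,\qquad G_t-\Delta_{x''}G=\int q\,(y_t-\Delta y)\,dx'-\sum_j\mu_j\,y(z_j,x'',t). \tag{6.2}$$

*Step 2: the nonlinearity.* Start with $F=\nu\mathbf 1_{(1,\infty)}$, and put

$$N=\int\max(aq,bq)\,dx',\qquad\Phi(\theta)=\int q\,F(\theta Y)\,dx'.$$

Fix a square centered at $0$ on which $q\le q(0)/2$. For small $d>0$, the set $\{0<x_1x_2<d\}$ meets this square in area at least $d\log(1/d)$. The integral of $|q|$ over the rest of that set is $O(d)$, since the set stays away from the points $z_j$ and $q$ decays. For $\theta_0=1/(1+d)$ and small $d$, we get

$$\Phi(\theta_0)-\Phi(1)\ge c_1d\log(1/d)$$

with $c_1>0$. As $1-\theta_0\le d$, we can fix $d$ such that

$$N-\Phi(\theta_0)<\theta_0\,(N-\Phi(1)).$$

The level sets of $Y$ have measure zero. By dominated convergence, this inequality survives when $F$ is replaced by a close enough mollification, with $F(0)=0$. We keep the notation $F,\Phi$.

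Next choose $h\in\mathcal C_c^\infty(\mathbb R^2)$ such that $h+F(Y)$ takes values in a compact subset of $(a,b)$ and is close, in $L^1(|q|\,dx')$, to $b\mathbf 1_{\{q>0\}}+a\mathbf 1_{\{q\le0\}}$. Then $\int qh$ is close to $N-\Phi(1)$, so we can ensure that

$$\delta:=\theta_0\int qh\,dx'-N+\Phi(\theta_0)>0. \tag{6.3}$$

Let $W(x')$ be the logarithmic potential of $h$. Then $-\Delta W=h$ and $\sum\mu_jW(z_j)=\int qh\,dx'$.

*Step 3: the reference state.* We use the logarithmic cutoff familiar from the classical examples with bounded Laplacian and unbounded Hessian. For $M\ge1$, take $\phi_1,\phi_2\in\mathcal C_c^\infty(\mathbb R^{n+1};[0,1])$ such that $\phi_2=1$ for $|x|,|t|\le M$, $\phi_1=1$ on the support of $\phi_2$, and

$$(1+|x|)|\nabla\phi_i|+(1+|x|^2)\big(|\Delta\phi_i|+|\partial_t\phi_i|\big)\le M^{-2}.$$

Products of slowly varying functions of $\log|x|$ and of $t$ have these properties. The function $\hat y_M=M\phi_1Y+\phi_2W$ satisfies, uniformly,

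$$\partial_t\hat y_M-\Delta\hat y_M+F(\hat y_M/M)=\phi_2h+F(\hat y_M/M)+O(1/M).$$

Where $\phi_2h=0$, the right side is within $O(1/M)$ of $[0,\nu]$. Elsewhere $\hat y_M/M=Y+O(1/M)$, and the right side is within $O(1/M)$ of a convex combination of $F(Y)$ and $h+F(Y)$. For large $M$ it therefore lies in $[a,b]$.

*Step 4: the gap.* Let $P$ be the point $x'=(1,-2)$, $x''=0$, $t=0$, where $Y=-1$. For large $M$ we have $\hat y_M(P)<-\theta_0M$. Suppose that, along a sequence $M\to\infty$, there are $y_M\preceq\hat y_M$ with

$$a\le\partial_ty_M-\Delta y_M+F(y_M/M)\le b,\qquad y_M(P)=-\theta_0M.$$

By interior estimates, a subsequence of $y_M/M$ converges locally uniformly on $\mathbb R^n\times(-\infty,0]$, together with its spatial gradient. The limit is caloric and bounded in modulus by $|Y|$. By Liouville's theorem it is a polynomial, and the bound makes it a polynomial of degree at most $2$ in $x'$ alone which vanishes on the hyperbola. So it is a multiple of $Y$, and its value at $P$ identifies it as $\theta_0Y$.

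Since $\nabla Y(z_j)\ne0$, the function $MY+W$ has a zero within $O(1/M)$ of $z_j$. For $(x'',t)$ in a bounded set, $y_M-\theta_0\hat y_M$ vanishes at this zero, and its gradient nearby is $o(M)$. Hence

$$y_M(z_j,x'',t)\to\theta_0W(z_j)$$

locally uniformly. Apply (6.2) to $y_M$ and pass to a weak-star limit $G$. By dominated convergence and (6.3),

$$|G|\le C_0,\qquad G_t-\Delta_{x''}G\le-\delta\quad\text{in }\mathcal D'\big(\mathbb R^{n-2}\times(-\infty,0)\big).$$

Test this inequality with $\vartheta(x''/R,t/R^2)$, where $\vartheta\ge0$ is a fixed nonzero test function. We get $\delta\le C/R^2$ for all $R$, which is impossible. So no such $y_M$ exists when $M$ is large. Fix such an $M$.

*Step 5: rescaling.* Take $x_0\in\Omega$ and set

$$\hat y(x,t)=\rho^2\,\hat y_M\Big(\frac{x-x_0}\rho,\frac{t-T}{\rho^2}\Big),\qquad f(s)=F\Big(\frac s{\rho^2M}\Big).$$

For small $\rho>0$, the function $\hat y$ has compact support in $\Omega\times(0,T]$, belongs to $\mathcal Y$, and satisfies $\|\hat y\|_\infty<\beta$. Every $y\preceq\hat y$ vanishes outside this support, so it can be extended by zero and scaled back. By Step 4, $\hat y$ has a gap, and Lemma 4.1 applies. ■

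## 7. CONCLUSION

For constant control bounds $a<0<b$, condition $(H)$ is the weakest assumption which guarantees multipliers for all operators (2.2) and all state bounds (2.3). It also decides whether the feasible set is always connected.

This sharpness concerns the whole class of data. The state bounds in our counterexamples are not constant, and particular bounds or operators may need less than $(H)$. Theorem 6.2 shows that some restriction on $f$ remains necessary for the Laplacian when $n=2,3$, but we have not determined the exact one. We have also not decided whether the generalized bang-bang property survives in the examples where the multiplier is lost.
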